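# Sharp lower bounds for the triangle-reversal chain on unlabeled regular tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lazy Markov chain that generates a regular tournament on $n$ vertices by reversing random cyclic triangles, when tournaments are identified up to isomorphism. We prove two lower bounds, each with the best possible constant.

First, from every starting tournament, the isomorphism class needs $(\frac1{12}-o(1))n^2\log n$ steps to approach its stationary law, and $(\frac1{12}+o(1))n^2\log n$ steps suffice. The labeled chain, from its worst start, needs asymptotically at least twice as many.

Second, the interchange graph of unlabeled regular tournaments has diameter $(\frac18+o(1))n^2$. The previous lower bound was $(\frac1{32}-o(1))n^2$. For a suitable near-regular score sequence we raise the lower bound to $(\frac14-o(1))n^2$.

## 1 Introduction

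Tournaments with prescribed scores are of interest in combinatorics and in the statistics of paired comparisons. Kannan, Tetali and Vempala [9] generate them by a simple chain: choose a cyclic triangle uniformly at random and reverse it with probability $1/2$. They proved rapid mixing for near-regular scores. McShine [12] obtained the bound $O(n^3\log n)$ for all scores, and Buckland et al. [3] extended her method to signed graphs. The companion question in [9], on bipartite graphs, was settled by Fu, Qin and Wang [7].

The conclusion of [9] turns to unlabeled tournaments. Their interchange graph has a vertex for each isomorphism class with the given scores, and an edge for each triangle reversal. Guiduli, Gyárfás, Thomassé and Weidl [8] showed that for regular scores its diameter can be as large as $(1-o(1))n^2/32$. The diameter is at most $(n-1)(n-2)/2$ by a result of Brualdi and Li [2]. Kannan, Tetali and Vempala offer the diameter as a lower bound on the rate of mixing and ask for tighter bounds.

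How far apart can two unlabeled regular tournaments be? How long must the chain run if only the isomorphism class of its output matters? We answer both questions asymptotically. The diameter is $(\frac18+o(1))n^2$ (Theorem 4). The total variation distance of the isomorphism class from stationarity falls from $1-o(1)$ to $o(1)$ at $\frac1{12}n^2\log n$ steps, whatever the starting tournament (Theorem 3). Here the stationary law is that of the class of a uniform labeled regular tournament. From its worst start, the labeled chain is still far from uniform until $(\frac16-o(1))n^2\log n$ steps.

Most of the work lies in showing that $\frac1{12}$ cannot be increased. This requires describing the labeled chain long before it mixes. We prove that just past the threshold, in continuous time, its law is within $o(1)$ of a tournament with independent, slightly biased arcs, conditioned to be regular (Theorem 2). A random relabeling then hides the bias.

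The pairing of moves in Section 2.1 is McShine's coupling [12]; see also [3]. We use it for a gradient estimate in the manner of Bakry and Émery [1]. For discrete versions of that method see [4], and for the use of curvature to prove cutoff see [14]. Comparing an evolving law with a tilted measure is the idea behind Yau's method [16], and Lemma 10 adapts McKay's integral [11]. Second moments over relabelings are standard in graph matching [15]. Li et al. [10] study the related question of when Markovian noise destroys the vertex correspondence between two graphs.

## 2 The Markov chain on regular tournaments

Throughout, $n$ is odd and large, and logarithms are natural. Let $\Omega$ be the set of regular tournaments on $[n]$ and $\mu$ the uniform law on $\Omega$. Put $x_{ij}=1=-x_{ji}$ if $i\to j$, and $x_{ii}=0$. A *triangle* always means a cyclic triangle, and $T^A$ is $T$ with the triangle $A$ reversed. Each $T\in\Omega$ has $N=(n^3-n)/24$ triangles. The number on the pair $e=ij$ is
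$$d_e=\tfrac14\Big(n-\sum_l x_{il}x_{jl}\Big).\tag{1}$$

We use two known facts. By [9, Section 4.1], a directed cycle $v_1\cdots v_k$ can be reversed, with no other change, by $k-2$ moves on the triples $v_1v_iv_{i+1}$ taken in a suitable order. We call this the *fan* from $v_1$. In particular the chain is irreducible. By McKay [11],
$$|\Omega|\,2^{-\binom n2}=(1+o(1))\,(2/\pi n)^{(n-1)/2}(n/e)^{1/2}.\tag{2}$$

Until Theorem 3 we work in continuous time, reversing each triangle at rate $q=2/n$. One unit of time corresponds to $2qN=(n^2-1)/6$ lazy steps. Let $L$ be the generator and $P_t$ the semigroup. Fix any $T_0$, let $f_t$ be the law of $T_t$, and write $E_t$ and $\mathrm{Var}_t$ accordingly. Set
$$\Gamma F(T)=q\sum_A\big(F(T^A)-F(T)\big)^2 .$$
All estimates are uniform in $T_0$ and in the stated range of $t$. A quantity is *negligible* if it is $O(n^{-K})$ for every fixed $K$.

### 2.1 Marks and detours.

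A *mark* is a pair $z=(T,\Delta)$ with $\Delta$ a triangle of $T$. Its reverse is $\bar z=(T^\Delta,\Delta)$. A function $\omega$ on marks is *odd* if $\omega(\bar z)=-\omega(z)$. An example is $\nabla F(z)=F(T^\Delta)-F(T)$.

A triangle $A$ of $T$ is *near* if it shares exactly one arc with $\Delta$, and *far* if it shares none. We define $z^A=(T^A,\Delta^A)$ as follows. If $A$ is far or $A=\Delta$, then $\Delta^A=\Delta$. If $A$ is near, then $T^A$ has exactly one triangle other than $A$ on the four vertices of $A\cup\Delta$, and this is $\Delta^A$. Explicitly, if $i\to j\to k\to i$ and $A=ijl$, then $l$ replaces $i$ when $k\to l$, and replaces $j$ otherwise.

Inspection of these four vertices gives
$$(z^A)^A=z,\qquad (T^A)^{\Delta^A}=(T^\Delta)^{A^\Delta}.\tag{3}$$
Thus every move carries the triangles of $T$ bijectively to those of $T^A$.

Let $Q_t$ be the semigroup of the symmetric chain that makes each step $z\to z^A$ at rate $q$. By (3), it commutes with reversal of marks, and $\nabla P_t=Q_t\nabla$. The two measures
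$$\alpha_t(z)=f_t(T)/N,\qquad \beta_t(z)=f_t(T^\Delta)/N$$
both evolve under $Q_t$.

For a law $f$ on $\Omega$ put
$$\|\omega\|^2=\frac1N\sum_z f(T)\,\omega(z)^2,\qquad D(\omega)=\frac qN\sum_z f(T)\sum_A\big(\omega(z^A)-\omega(z)\big)^2 .$$
Let $D_{\rm near}$ and $D_{\rm far}$ be the corresponding parts of $D$. With $f=f_s$, differentiation gives
$$\frac d{ds}\|Q_{t-s}\omega\|^2=D(Q_{t-s}\omega).\tag{4}$$

We will need to compare two marks of the *same* tournament. Let $ijk$ and $jkl$ be triangles of $U$ on the arc $j\to k$, and suppose $l\to i$. Choose $a\ne k$ with $j\to a\to l$. Exactly one of $ija$ and $ila$ is a triangle of $U$, the first when $a\to i$. Call it $B$ and the other $B'$. Put
$$z_0=(U,ijk),\quad z_1=z_0^{\,jla},\quad z_2=z_1^{\,ijl},\qquad z_4=(U,jkl),\quad z_3=z_4^{B}.$$
Then $z_2=z_3^{B'}$, since both mark $jkl$ and both differ from $U$ exactly on $ij,ja,al,li$.

We call this a *detour*. If $i\to l$, we use the same description with all arcs reversed. The step $z_1\to z_2$ is near, and the other three steps are far. A near step determines its detour up to the choice of $a$, and $a$ forms a triangle with $jl$ in the tournament of $z_1$. A far step involves all five vertices, so it lies on $O(1)$ detours.

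### 2.2 Moments.

**Lemma 1** *We have $\mathrm{Var}_tF=\int_0^tG(s)\,ds$, where $G(s)=E_s\Gamma(P_{t-s}F)$ is nondecreasing. In particular $\mathrm{Var}_tF\le tE_t\Gamma F$. If $|\nabla F|\le a$ and $\Gamma F\le b$ everywhere, then*
$$\Pr\big(|F(T_t)-E_tF|\ge y\big)\le2\exp\big(-y^2/(2bt+2ay)\big).$$

**Proof.** The martingale $P_{t-s}F(T_s)$ has predictable quadratic variation $\int\Gamma(P_{t-s}F)(T_s)\,ds$. Also $G(s)=qN\|Q_{t-s}\nabla F\|^2$, which is nondecreasing by (4). As $T_0$ is arbitrary, $\Gamma P_tF\le P_t\Gamma F\le b$. Moreover $|\nabla P_tF|\le a$. Freedman's martingale inequality [6] gives the last assertion. □

Call $T$ *$\theta$-quasirandom* if $|\sum_lx_{il}x_{jl}|$ and $|\sum_lx_{il}x_{jl}x_{kl}|$ are at most $\theta n$ for all distinct $i,j,k$. In that case $d_e=(\frac14+O(\theta))n$, and each of the eight patterns of arcs to three given vertices occurs $(\frac18+O(\theta))n$ times. Bounding the row sums of $XX^{\mathsf T}$ shows that $X=(x_{ij})$ has operator norm $O(\sqrt\theta\,n)$. Without a prefix, *quasirandom* refers to $\theta=1/100$.

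**Lemma 2** *Let $x^S$ be a product of $x_e$ over at most six distinct pairs. For $1\le t\le\log n$,*
$$E_tx^S=x^S(T_0)\,e^{-|S|t+O(\log(t+1))}+O(n^{-1/2}\log^2n).$$
*For fixed $\theta,\delta>0$ and $\delta\log n\le t\le\log n$, the probability that $T_t$ is not $\theta$-quasirandom is at most $\exp(-c_\theta n/\log n)$.*

**Proof.** Put $\rho_e=4d_e/n\le2$ and $R_e(t)=\int_0^tE_s\rho_e\,ds$. Then $Lx^S=-x^S\sum_{e\in S}\rho_e+O(1/n)$. By (1), $\Gamma\rho_e=O(1/n)$, so $\mathrm{Var}_t\rho_e=O(t/n)$. Solving the resulting linear equation gives
$$E_tx^S=x^S(T_0)\exp\Big(-\sum_{e\in S}R_e(t)\Big)+O(n^{-1/2}\log^2n).\tag{5}$$

If $i\to k$, then $d_{ik}$ is one more than the indegree of $k$ within the out-neighborhood of $i$. A symmetric statement holds if $k\to i$. Hence any $m$ pairs at $i$ satisfy $\sum d_{ik}\ge m^2/4$, and so $\sum R_{ik}(t)\ge tm^2/n$. It follows that at most $yn/t$ pairs at $i$ have $R_{ik}(t)\le y$, and that $\sum_ke^{-R_{ik}(t)}\le n/t$.

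Now (1) and (5) give $E_t\rho_e=1+O(1/t)$. Therefore $R_e(t)=t+O(\log(t+1))$, which proves the first assertion. For the second, the sums defining quasirandomness have mean $o(n)$, and Lemma 1 applies with $a=O(1)$ and $b=O(n)$. □

### 2.3 The lower bound.

Let $d(t)$ be the total variation distance between the laws of the isomorphism class under $f_t$ and under $\mu$. For any tournament $R$ on $[n]$, define the isomorphism invariant
$$Z_R(T)=\max_\pi\sum_{i<j}x_{ij}(R)\,x_{\pi(i)\pi(j)}(T).$$
Hoeffding's inequality for independent arcs, together with (2), gives
$$\mu\big(Z_R>2n^{3/2}\sqrt{\log n}\big)\le n!\,n^{-4n}\,n^{n}=o(1).\tag{6}$$

**Theorem 1** *Fix $0<\eta<1/2$. For every $T_0$, we have $d((\frac12-\eta)\log n)=1-o(1)$. For some $T_0$, the labeled law at time $(1-\eta)\log n$ is at distance $1-o(1)$ from $\mu$.*

**Proof.** Let $W=\sum_{i<j}x_{ij}(T_0)x_{ij}$. Lemma 1 gives $\mathrm{Var}_tW=O(tn^2)$. At the first time, Lemma 2 gives $E_tW\ge n^{3/2+\eta-o(1)}$. Since $Z_{T_0}\ge W$, the first assertion follows from (6).

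For the second, $E_\mu\rho_e=1+1/n$. The spectral theorem and Jensen's inequality then give $E_\mu[x_eP_tx_e]\ge e^{-t(1+1/n)}$. So some $T_0$ has $E_tW\ge n^{1+\eta}/3$ at the second time. Under $\mu$, symmetry shows that disjoint arcs are uncorrelated and that $E_\mu x_{ij}x_{ik}=-1/(n-2)$. Thus $W$ has mean zero and variance $O(n^2)$ under $\mu$. □

## 3 A condition for fast decay

Let $f$ be a positive law on $\Omega$. Call $T$ *$\theta$-good* if it is $\theta$-quasirandom and $f$ varies by a factor of at most $e^\theta$ within ten moves of $T$. Otherwise call it *bad*.

**Lemma 3** *For every $\varepsilon>0$ there are $\theta,C>0$ such that, for large $n$, every positive law $f$ and every odd $\omega$,*
$$D_{\rm near}(\omega)+\varepsilon D_{\rm far}(\omega)\ge(2-\varepsilon)\|\omega\|^2-C\|\omega\mathbf 1_{\rm bad}\|^2 .$$

**Proof.** For a fixed tournament write $\omega_\Delta=\omega(T,\Delta)$, and let $|\cdot|$ be the Euclidean norm. Define
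$$V(T)=q\sum_e\sum_{\Delta,\Delta'\ni e}(\omega_\Delta-\omega_{\Delta'})^2 .$$
At a good $T$, each ordered pair of distinct triangles in this sum has $(\frac14+O(\theta))n$ detours. Along each detour, for any fixed $\kappa>0$, bound the square by $1+\kappa$ times the squared near increment plus $C_\kappa$ times the squared far increments. Now average over the detours. A near step is used at most $(\frac14+O(\theta))n$ times, and a far step $O(1)$ times. Hence
$$\frac1N\sum_{T\ \rm good}f(T)V(T)\le(1+\kappa+O(\theta))D_{\rm near}+O(C_\kappa/n)D_{\rm far}.\tag{7}$$

To bound $V$ from below, put $s_e=\sum_{\Delta\ni e}\omega_\Delta$ and $\sigma_j=\sum_{\Delta\ni j}\omega_\Delta$. At a good $T$,
$$V\ge(3-O(\theta))|\omega|^2-\frac4n|s|^2 .$$
The sum of $s_e$ over the arcs entering $j$ is $\sigma_j$, as is the sum over the arcs leaving $j$. Therefore
$$\sum_\Delta\Big(\sum_{e\in\Delta}s_e\Big)^2=\sum_ed_es_e^2+\sum_{i\to j\to k}(1+x_{ki})s_{ij}s_{jk}\le\big(\tfrac14+O(\sqrt\theta)\big)n|s|^2+|\sigma|^2,$$
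where we used the operator norm of $X$ separately for each $j$. Since $|s|^2=\sum_\Delta\omega_\Delta\sum_{e\in\Delta}s_e$, Cauchy–Schwarz yields $|s|^2\le(\frac14+O(\sqrt\theta))n|\omega|^2+|\omega||\sigma|$. Thus
$$V\ge\big(2-\kappa-O(\sqrt\theta)\big)|\omega|^2-\frac{4|\sigma|^2}{\kappa n^2}.\tag{8}$$

It remains to bound $|\sigma|^2=\sum_{\Delta,\Delta'}|\Delta\cap\Delta'|\,\omega_\Delta\omega_{\Delta'}$ on average. Pairs with at least two common vertices contribute $O(n)|\omega|^2$. For a pair with one common vertex, combine the terms at $T$ and $T^{\Delta'}$. By oddness their weighted sum is
$$\omega(T,\Delta')\big[f(T)\omega(T,\Delta)-f(T^{\Delta'})\omega(T^{\Delta'},\Delta)\big].$$
If either tournament is good, the two weights agree within a factor $e^\theta$. If both are bad, bound the two terms separately. Cauchy–Schwarz gives
$$\frac1{Nn^2}\sum_Tf(T)|\sigma|^2\le O(\theta)\|\omega\|^2+O(n^{-1/2})\|\omega\|D_{\rm far}^{1/2}+O(1)\|\omega\mathbf 1_{\rm bad}\|^2 .$$
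Combine this with (7) and (8), choosing first $\kappa$ and then $\theta$ small. □

### 3.1 The chain soon satisfies the condition.

In Lemmas 4 to 7, $\delta>0$ is any fixed constant and $\delta\log n\le t\le\log n$. Put
$$r=\frac\beta\alpha,\qquad \gamma=\frac{\alpha+\beta}2,\qquad u=\frac{\alpha-\beta}{\alpha+\beta}.$$
The function $u$ is odd and $|u|\le1$. Oddness means that $\|\omega\|$ and $D(\omega)$ may be computed with the weights $\gamma$ in place of $\alpha$.

**Lemma 4** *For fixed $\varepsilon>0$, except with negligible probability, every vertex $v$ satisfies $\sum_{\Delta\ni v}(1-r_t(T_t,\Delta))_+\le\varepsilon n^2$.*

**Proof.** The function $\phi_s=\sqrt{f_s}$ satisfies
$$\partial_s\phi=L\phi+U_s\phi,\qquad U_s(T)=\frac q2\sum_\Delta\big(\sqrt{r_s(T,\Delta)}-1\big)^2 .$$
Since $f_1\le\phi_1$, the Feynman–Kac formula gives
$$E\exp\int_1^tU_s(T_s)\,ds\le\sum_T\phi_t(T)\le2^{n^2/4}.$$
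Put $V_s=N^{-1}\sum_\Delta(1-r_s(T_s,\Delta))_+$, so that $V_s^2=O(U_s(T_s)/n^2)$. By Markov's inequality, the average of $V_s$ over $[t/4,t/2]$ is $O(t^{-1/2})$ except with negligible probability.

Fix $s$ in this interval. Give each triangle of $T_s$ the load $(1-r_s)_+$, and carry the loads along the trajectory by the bijections of Section 2.1. Let $B_s(s')\le1$ be $n^{-2}$ times the load on the triangles containing $v$ at time $s'$.

A triangle $vjk$ loses $v$ under one move for each $l$ with $x_{jl}=x_{kl}=-x_{vl}$. In a quasirandom state this happens at rate at least $1/3$. A triangle not containing $v$ acquires it at rate at most $q$. So the drift of $B_s$ is at most $-B_s/3+V_s$ in quasirandom states, and at most $V_s$ always.

The jumps of $B_s$ have size $O(1/n)$ and total rate $O(n)$. By Lemma 2, the expected time spent in other states is negligible. Freedman's inequality therefore gives, except with negligible probability,
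$$B_s(t)\le e^{-t/6}+3V_s+\varepsilon/4 .$$
If $\bar B$ is the average of $B_s(t)$ over $s\in[t/4,t/2]$, it follows that $E(\bar B-\varepsilon/2)_+$ is negligible.

Finally, $\alpha$ and $\beta$ evolve under the same chain. So $r_t(z)=E[r_s(z_s)\mid z_t=z]$ for the chain on marks with laws $\alpha$. Given the trajectory of tournaments, its mark is uniform. By Jensen's inequality, the sum in the lemma is at most $n^2E[\bar B\mid T_t]$. Markov's inequality and a union bound over $v$ finish the proof. □

**Lemma 5** *For fixed $\theta>0$, the tournaments within any fixed distance of one that is not $\theta$-good for $f_t$ have negligible $f_t$-measure.*

**Proof.** Fix $0<\vartheta\le1/4$ and an even $p\ge16$. Put $w=\mathrm{sgn}(u)(|u|-\vartheta)_+$ and $\Psi=\sum_z\gamma(z)w(z)^p$. We claim that
$$\Psi'\le-cp\,\Psi+\text{negligible},\tag{9}$$
where $c>0$ is absolute.

Both $\gamma$ and $\gamma u$ evolve under $Q_t$. Hence, for differentiable $\Phi$,
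$$-\frac d{dt}\sum_z\gamma\,\Phi(u)=q\sum_{z,A}\gamma(z)\Big[\Phi(u(z))-\Phi(u(z^A))-\Phi'(u(z^A))\big(u(z)-u(z^A)\big)\Big].\tag{10}$$
For $\Phi(u)=w^p$, the bracket is at least $b(w(z),w(z^A))$, where
$$b(y,y')=y^p-y'^p-py'^{p-1}(y-y')\ge c_p|y-y'|^p .$$

Let $\varepsilon$ be small in terms of $p$. By Lemmas 2 and 4, we may restrict attention to quasirandom tournaments $U$ in which each vertex lies on at most $\varepsilon n^2$ triangles with $w>0$.

For an arc $e$ of $U$, let $y_e$ be the $\lceil n/100\rceil$-th largest value of $w_+$ on the triangles through $e$. At most $200\varepsilon n$ arcs at any vertex have $y_e>0$, and $n\sum_ey_e^p\le300\sum_\Delta w_+^p$. For a triangle with $w>0$, call its arc $e$ *heavy* if $y_e>w/4$. The triangles with at least two heavy arcs contribute at most
$$400\varepsilon n\sum_e(4y_e)^p\le\tfrac12\sum_\Delta w_+^p$$
to $\sum_\Delta w_+^p$.

Take any other triangle, with value $w_*>0$. It has consecutive arcs $l\to j\to k$ that are not heavy. Consider its detours with
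$$k\to i\to j,\qquad l\to i,\qquad j\to a\to l,\qquad a\to i .$$
There are at least $n/9$ choices of $i$, and then at least $n/9$ choices of $a$. At least $n^2/200$ of these pairs also satisfy
$$w(U,ijk)\le w_*/4,\qquad w(U,jla)\le1/4,\qquad w(U,ija)\le0 .$$
The last two conditions give $r\ge1/3$ on those moves. So $z_0,z_1,z_3,z_4$ each have $\gamma$-weight at least $f_t(U)/(6N)$.

On such a detour there are two possibilities.

1. Some far step changes $w$ by at least $w_*/p$. On that step, $b\ge c_p'w_*^p$.
2. Otherwise $w(z_1)\le(\frac14+\frac1p)w_*$ and $w(z_2)\ge(1-\frac2p)w_*$. On the near step, $b\ge pw_*^p/20$.

A near step is counted at most $n$ times and a far step $O(1)$ times. For large $n$, (10) is therefore at least $c'p\sum\alpha\,w_+^p$, less a negligible term. Since $\gamma\le\alpha$ where $w>0$, oddness gives $\Psi\le2\sum\alpha\,w_+^p$. This proves (9).

Integrating (9) from $t/2$ to $t$ gives $\Psi(t)\le n^{-cp\delta/2}+\text{negligible}$. Let $\mathcal B$ be the set of tournaments having a mark with $|u|>2\vartheta$. Then $f_t(\mathcal B)\le N\vartheta^{-p}\Psi(t)$, which is negligible because $p$ is arbitrary.

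A tournament outside $\mathcal B$ has at most three times the mass of any neighbor. So the $R$-neighborhood of $\mathcal B$ has mass at most $(1+3N)^Rf_t(\mathcal B)$. Take $\vartheta$ small in terms of $\theta$, and apply Lemma 2 with $\theta/2$. □

## 4 The labeled chain before it mixes

### 4.1 Gradients become nearly deterministic.

Here $f=f_t$.

**Lemma 6** *For fixed $\varepsilon>0$ and $|F|\le2$, we have $(2-\varepsilon)\mathrm{Var}_tF\le E_t\Gamma F+\text{negligible}$.*

**Proof.** By (4) and Lemmas 3 and 5, the function $G$ of Lemma 1 satisfies $G'\ge(2-\varepsilon/2)G-\text{negligible}$ on $[t/2,t]$. Also $G\le G(t/2)$ on $[0,t/2]$. Now integrate $G$. □

Each mark has an underlying *oriented triangle*, namely $\Delta$ with its orientation in $T$.

**Lemma 7** *Let $\xi$ be odd, with $|\xi|\le2$ and with $\gamma$-mean zero given the oriented triangle. For fixed $\varepsilon>0$, we have $D_{\rm far}(\xi)\ge(2-\varepsilon)\|\xi\|^2-\text{negligible}$.*

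**Proof.** Fix a triple $\tau$, and let $\Omega_\tau$ be the set of tournaments in which it is cyclic. On $\Omega_\tau$ put $\zeta(U)=\pm\xi(U,\tau)$, the sign recording the orientation of $\tau$. Then $\zeta(U^\tau)=\zeta(U)$ and $E_t[\zeta;\Omega_\tau]=0$. Set
$$M=E_t[\zeta^2;\Omega_\tau],\qquad \mathcal E=E_t\Big[q\sum_{A\ \rm far}(\zeta(U^A)-\zeta(U))^2;\ \Omega_\tau\Big].$$
It suffices to prove $\mathcal E\ge(2-\varepsilon)M-\text{negligible}$ and sum over $\tau$.

We extend $\zeta$ to $\Omega$. For $T\in\Omega_\tau$ let $K(T)=T$. Otherwise $\tau$ is transitive, and we obtain $K(T)\in\Omega_\tau$ by reversing a uniformly random triangle on the arc from its source to its sink. Let $F(T)$ be the mean of $\zeta(K(T))$. By Lemma 5 we may ignore bad $T$. Each $U\in\Omega_\tau$ is reached from itself and through each of the three arcs of $\tau$. So the law of $K(T_t)$ is $(4+O(\theta))f_t$ on $\Omega_\tau$, up to negligible mass.

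For $k=2,3$ we have
$$\sum_{U,C}f_t(U)\big(\zeta(U^C)-\zeta(U)\big)^2=O(n^{k-1})\,\mathcal E.\tag{11}$$
Here $U\in\Omega_\tau$ is within one move of a good tournament, and $C$ is a directed $2k$-cycle alternating between $\tau$ and its complement. Indeed, the fan from a vertex outside $\tau$ uses only far moves, and each far move is used $O(n^{k-2})$ times.

Two independent copies of $K(T)$ are equal or differ by such a 4-cycle. By (11) and the law of total variance,
$$\mathrm{Var}_tF\ge(4-O(\theta))M-O(\mathcal E/n)-\text{negligible}.$$

Next we bound $E_t\Gamma F$. The move $\tau$ contributes nothing.

*Near moves $B$.* Sample $K(T)$ and $K(T^B)$ independently. If $T$ or $T^B$ lies in $\Omega_\tau$, the samples are equal or differ by an alternating 4-cycle. Otherwise the three triangles involved lie on the three different arcs of $\tau$. If their outside vertices are distinct, the samples differ by the reversal of $\tau$ and of an alternating 6-cycle. By (11) these cases contribute $O(\mathcal E/n)$. For each value of either sample, there are $O(n^2)$ choices with coinciding outside vertices, each of weight $O(qn^{-2})$. These contribute $O(M/n)$.

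*Far moves $B$.* The triangles available to $K$ at $T$ and at $T^B$ are the same, except possibly when $B$ meets $\tau$ and the outside vertex lies in $B$. The common triangles commute with $B$. By Jensen's inequality they contribute at most $(4+O(\theta))\mathcal E$. When $B$ meets $\tau$, the exceptional triangles and the change of denominator add an error to $F(T^B)-F(T)$. This error is $O(1/n)$ times a sum of at most four exceptional values and two averages of $|\zeta|$. Its square, summed over these $O(n^2)$ moves at rate $q$, has mean $O(M/n)$.

Altogether $E_t\Gamma F\le(4+O(\theta))\mathcal E+o(M)+\text{negligible}$. Apply Lemma 6, with $\theta$ small. □

Let $g$ be the $\gamma$-mean of $u$ given the oriented triangle. Explicitly,
$$g(i,j,k)=\frac{\Pr(i\to j\to k\to i)-\Pr(i\to k\to j\to i)}{\Pr(i\to j\to k\to i)+\Pr(i\to k\to j\to i)},$$
with probabilities taken at time $t$. By Lemma 2, both probabilities are $\frac18+o(1)$ for $\delta\log n\le t\le\log n$.

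**Lemma 8** *Fix $0<\eta<1/2$. At $t=(\frac12+\eta)\log n$,*
$$\|u\|^2\le n^{-1-\eta},\qquad\|u-g\|^2\le n^{-2-\eta},\qquad\max|g|=O(n^{-1/2}\log^2n).$$

**Proof.** The last bound follows from Lemma 2. For the others, work from time $\delta\log n$ on. By (10) and Lemmas 3 and 5,
$$(\|u\|^2)'=-D(u)\le-(2-\varepsilon)\|u\|^2+\text{negligible}.\tag{12}$$

Put $\xi=u-g$ and $J=\|\xi\|^2$. Since $\xi$ is $\gamma$-orthogonal to every function of the oriented triangle, the derivative of $g$ does not enter $J'$. We obtain
$$J'=-D(\xi)+2\sum_z\gamma(z)\xi(z)H(z),\qquad H(z)=q\sum_A\frac{\gamma(z^A)}{\gamma(z)}\big(g(z^A)-g(z)\big).$$
Lemmas 3, 5 and 7 give $D(\xi)\ge(4-\varepsilon)J-\text{negligible}$.

In the second term, bad tournaments contribute a negligible amount. Far moves contribute nothing to $H$, and $A=\Delta$ contributes a function of the oriented triangle. For near $A$,
$$\frac{\gamma(z^A)}{\gamma(z)}=\frac{r(T,A)+r(z)\,r(T^\Delta,A^\Delta)}{1+r(z)} .$$
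At good $T$ this is a Lipschitz function of three values of $u$. Replace them by the corresponding values of $g$. Since $\max|g|=o(1)$, this changes $H$ by a function of norm $o(\sqrt J)$.

For the oriented triangle $\Delta=ijk$, what remains has the form
$$S_\Delta(T)=q\sum_{l\notin\Delta}\varphi_l(x_{il},x_{jl},x_{kl}).$$
The functions $\varphi_l$ are deterministic, and $|\varphi_l|$ is at most a constant times the largest $|g|$ on $\Delta\cup\{l\}$. A move changes at most two terms, and each term changes at rate $O(1)$. So Lemma 1 gives $\mathrm{Var}_tS_\Delta=O(tn^{-2})\sum_l\max\varphi_l^2$.

Reversing $\Delta$ does not change $S_\Delta$. Hence the function $S_\Delta-E_tS_\Delta$ on marks has squared $\gamma$-norm $O(t/n)\|g\|^2$. The constants $E_tS_\Delta$ are orthogonal to $\xi$, and $\|g\|\le\|u\|$. Therefore
$$J'\le-(4-2\varepsilon)J+O(n^{-1}\log n)\|u\|^2+\text{negligible}.\tag{13}$$
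Initially $J\le\|u\|^2\le1$. Integrate (12) and (13), taking $\varepsilon$ and $\delta$ small in terms of $\eta$. □

### 4.2 Approximation by biased arcs.

Fix $0<\eta<1/2$. For antisymmetric matrices write $\langle h,x\rangle=\sum_{i<j}h_{ij}x_{ij}$ and $|h|^2=\langle h,h\rangle$. Call $h$ *admissible* if its row sums vanish and
$$\max|h_{ij}|=O(n^{-1/2}\log^2n),\qquad|h|^2=O(n^{1-\eta}).$$
Let $\mu_h$ be the law on $\Omega$ proportional to $e^{\langle h,x\rangle}$. Write $h_A$ for the sum of $h$ along the oriented triangle $A$.

**Lemma 9** *For admissible $h$ and every $F$, we have $\mathrm{Var}_{\mu_h}F\le(\log n)^2E_{\mu_h}\Gamma F$.*

**Proof.** The chain with rates $c(T,A)=qe^{-h_A}=(1+o(1))q$ is reversible for $\mu_h$. Suppose its spectral gap $\lambda$ is below $(\log n)^{-2}$. Let $\omega$ be the gradient of a corresponding eigenfunction, and take $f=\mu_h$. By (3),
$$-\lambda\omega(z)=\sum_Ac(T,A)\big(\omega(z^A)-\omega(z)\big)+\sum_A\big(c(T^\Delta,A^\Delta)-c(T,A)\big)\omega(T^\Delta,A^\Delta).$$
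Far moves vanish from the second sum, so its norm is $O(\max|h_{ij}|)\|\omega\|$. The first sum is a reversible generator on marks applied to $\omega$. Taking the inner product with $\omega$ gives
$$D(\omega)=O((\log n)^{-2})\|\omega\|^2.\tag{14}$$

Put $Y(T)=(N^{-1}\sum_\Delta\omega(T,\Delta)^2)^{1/2}$. Its norm in $L^2(\mu_h)$ is $\|\omega\|$, and by the triangle inequality $E_{\mu_h}\Gamma Y\le D(\omega)$. Let $P$ be the kernel of the biased chain at time $\log n$. The spectral theorem and (14) give $\|Y-PY\|=o(\|\omega\|)$.

Over this time, the likelihood ratio of the biased trajectory to the unbiased one has second moment at most
$$\exp\Big(\log n\cdot\max_T\,q\sum_A(e^{-h_A}-1)^2\Big)=\exp O(n^{1-\eta}\log n).$$
For $f=\mu_h$ and large $n$, bad simply means not $\theta$-quasirandom. So Lemma 2 and Cauchy–Schwarz give $\max_TP(T,\mathrm{bad})=o(1)$. By reversibility,
$$\|\mathbf 1_{\rm bad}PY\|^2\le E_{\mu_h}[Y^2\,P\mathbf 1_{\rm bad}]=o(\|\omega\|^2).$$
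Thus $\|\omega\mathbf 1_{\rm bad}\|=o(\|\omega\|)$, and Lemma 3 contradicts (14). □

**Theorem 2** *Fix $0<\eta<1/2$ and let $t=(\frac12+\eta)\log n$. For every $T_0$ there is an admissible $h$ with $\|f_t-\mu_h\|_{TV}=o(1)$.*

**Proof.** Set $g=0$ on triples with a repeated vertex, and define
$$h_{ij}=\frac1n\sum_lg(i,j,l).$$
Since $g$ is alternating, the row sums of $h$ vanish. Lemma 8 then shows that $h$ is admissible.

Let $\ell(z)=\frac12\log\big(f_t(T)/f_t(T^\Delta)\big)=\operatorname{artanh}u(z)$. At good tournaments $|\ell-g|=O(|u-g|+|g|^3)$. Hence $\|(\ell-g)\mathbf 1_{\rm good}\|^2=O(n^{-2-\eta})$. Put
$$\kappa(i,j,k,l)=g(i,j,k)-g(i,j,l)-g(j,k,l)-g(k,i,l).$$

For distinct $i,j,k,l$, with probability $\frac1{64}+o(1)$ we have $i\to j\to k\to i$, $j\to l\to i$ and $k\to l$, with $T_t$ and its neighbors good. The increments of $\log f_t$ around the square in (3) sum to zero. On this event, $|\kappa|$ is therefore at most the sum of $|\ell-g|$ over the four sides. Each mark occurs in $O(n)$ such squares, so $\sum\kappa^2=O(n^{2-\eta})$.

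Since $g(i,j,k)-h_{ijk}=n^{-1}\sum_l\kappa(i,j,k,l)$, we conclude that
$$\|(\ell-h_\Delta)\mathbf 1_{\rm good}\|^2=O(n^{-2-\eta}).$$

The function $F=\sqrt{f_t/\mu_h}$ satisfies $F(T^\Delta)/F(T)=e^{h_\Delta-\ell}$. Hence $E_{\mu_h}\Gamma F=O(n^{-\eta})$, bad tournaments contributing a negligible amount by Lemma 5. Lemma 9 now gives
$$1-\Big(\sum_T\sqrt{f_t(T)\mu_h(T)}\Big)^2=\mathrm{Var}_{\mu_h}F=o(1).$$
The left side bounds the square of the total variation distance. □

## 5 Forgetting the labels

**Lemma 10** *For admissible $h$, we have $E_\mu e^{\langle h,x\rangle}=(1+o(1))e^{|h|^2/2}$.*

**Proof.** Fourier inversion gives $E_\mu e^{\langle h,x\rangle}=\frac{I(h)}{I(0)}\prod_{i<j}\cosh h_{ij}$, where
$$I(h)=\int\prod_{i<j}\big(\cos y_{ij}+\mathrm i\tanh h_{ij}\sin y_{ij}\big)\,dy .$$
Here $y_{ij}=y_i-y_j$, and $dy$ is the uniform law on $(\mathbb R/\pi\mathbb Z)^n$. The value $I(0)$ is given by (2). Since $\sum h_{ij}^4=o(1)$, it suffices to show that $I(h)/I(0)\to1$.

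First suppose the $y_i$ all lie within $n^{-1/2+\eta/10}$ of one another. The logarithm of the ratio of the integrand to the positive quantity $\prod\cos y_{ij}$ is
$$\mathrm i\sum h_{ij}y_{ij}+O\Big(\sum|h_{ij}|^3|y_{ij}|+h_{ij}^2y_{ij}^2+|h_{ij}||y_{ij}|^3\Big).$$
The first sum is zero because the row sums vanish. The error is $o(1)$, using $\sum|h_{ij}|\le n|h|$.

For the remaining region, put $S(\psi)=\sum_j\sin^2(y_j-\psi)$ and $S=\min_\psi S(\psi)$. Then $S=\frac12(n-|\sum_je^{2\mathrm iy_j}|)$ and $\sum_{i<j}\sin^2y_{ij}=S(n-S)$. The integrand thus has modulus at most
$$\exp\big(-\tfrac12(1-\max h_{ij}^2)\,S(n-S)\big).$$
Where $S>\log^2n$, this is $o(I(0))$. Elsewhere it is at most $e^{O(\log^6n)}\sum_\psi e^{-nS(\psi)/2}$, with $\psi$ ranging over $n^2$ equally spaced points.

For each $\psi$, some $y_j$ is at distance at least $\frac12n^{-1/2+\eta/10}$ from $\psi$. Each other coordinate integrates to $(2/\pi n)^{1/2}(1+O(1/n))$. So this region contributes at most $I(0)\exp(O(\log^6n)-cn^{\eta/5})=o(I(0))$. The same bounds apply when $h=0$. □

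Write $h^\pi_{ij}=h_{\pi(i)\pi(j)}$, where $\pi$ is a uniformly random permutation.

**Lemma 11** *For admissible $h$, we have $\|E_\pi\mu_{h^\pi}-\mu\|_{TV}=o(1)$.*

**Proof.** The sum of two admissible matrices is admissible. By Lemma 10, the density of $E_\pi\mu_{h^\pi}$ with respect to $\mu$ has second moment
$$(1+o(1))E_\pi e^{\langle h,h^\pi\rangle}=(1+o(1))E_\pi\prod_{i<j}(1+h_{ij}h^\pi_{ij})=(1+o(1))\sum_Ha(H)^2 .$$
Here $H$ runs over the graphs on $[n]$, and $a(H)=E_\pi\prod_{ij\in H}h^\pi_{ij}$. It suffices to show that the graphs with $k\ge1$ edges contribute at most $n^{-ck}$, for some $c=c(\eta)>0$.

By Jensen's inequality they contribute at most $|h|^{2k}/k!$. This settles the case $k\ge n^{1-\eta/2}$.

Now let $\nu=k/n<n^{-\eta/2}$ and $\rho=n^{-1/2}\log^2n$. Consider graphs with $v$ non-isolated vertices, of which $l$ are leaves. Their number is at most
$$\binom nv\binom{v^2}k\le(Cn)^k\nu^{k-v}.\tag{15}$$
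If $H$ has an isolated edge, then $a(H)=0$ by antisymmetry. Otherwise we claim that
$$|a(H)|\le(C\rho)^k\nu^{l/2}.\tag{16}$$

Condition on the images of the vertices of degree at least two. Each leaf contributes a function of its own image, bounded by $C\rho$. Because row sums vanish, this function sums to at most $2kC\rho$ in absolute value over the available images.

Expand the condition that the leaves have distinct images as a signed sum over permutations of the leaves, requiring equal images along each cycle. After removing a factor $(C\rho)^k$, a fixed point contributes at most $2k$ and a longer cycle at most $n$. The total is at most
$$l!\,[s^l]\exp\Big(2ks+n\sum_{j\ge2}s^j/j\Big)\le(2k)^l\,\nu^{-l/2}e^{2k},$$
by evaluating at $s=\sqrt\nu$. There are at least $(n/2)^l$ injective placements of the leaves, and (16) follows.

Put $m=k-v+l$, so that $2m=l+\sum_{\deg\ge2}(\deg-2)$. By (15) and (16), the contribution is at most $(C\log^4n)^k\nu^m$. This is small enough if $m\ge\eta k/100$.

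Otherwise, at most $6m$ edges meet a vertex of degree other than two. So $H$ has a matching of size at least $k/4$. The average of $|h_{ij}|$ is $O(n^{-1/2-\eta/2})$. Exposing the matching edges one at a time gives $|a(H)|\le(C\rho)^kn^{-\eta k/8}$. Since $\nu^{k-v}\le n^l\le n^{\eta k/50}$, the contribution is at most $(Cn^{-\eta/5}\log^4n)^k$.

There are $O(k^2)$ pairs $(v,l)$, so the proof is complete. □

**Theorem 3** *Fix $0<\varepsilon<1$ and let $n\to\infty$ through odd integers. Start the lazy chain at any regular tournament. The total variation distance of its isomorphism class from stationarity is $1-o(1)$ after $\frac{1-\varepsilon}{12}n^2\log n$ steps, and $o(1)$ after $\frac{1+\varepsilon}{12}n^2\log n$ steps. Both bounds are uniform in the start. From some start, the labeled chain is at distance $1-o(1)$ from $\mu$ after $\frac{1-\varepsilon}{6}n^2\log n$ steps.*

**Proof.** The state $T_t$ is that of the lazy chain after a Poisson number of steps with mean $(n^2-1)t/6$. Both distances are nonincreasing in the number of steps, so the lower bounds follow from Theorem 1.

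Relabeling does not change the isomorphism class. By Theorem 2, Lemma 11 and monotonicity, $d(t)=o(1)$ for $t\ge(\frac12+\frac\varepsilon4)\log n$.

It remains to pass to discrete time; compare [5]. Let $k=\lceil\frac{1+\varepsilon}{12}n^2\log n\rceil$. The number of reversals in $k$ lazy steps is $\mathrm{Bin}(k,1/2)$. By Wiener's Tauberian theorem, the translates of the standard normal density span a dense subspace of $L^1(\mathbb R)$.

Together with the local limit theorem, this gives the following. For each $\kappa>0$ there are finitely many reals $a_j,b_j$, independent of $n$, such that $\mathrm{Bin}(k,1/2)$ is eventually within $\kappa$ in $\ell^1$ of
$$\sum_ja_j\,\mathrm{Poisson}\big(k/2+b_j\sqrt{k/2}\big).$$
These Poisson laws correspond to times $t_j=(\frac{1+\varepsilon}2+o(1))\log n$. The distance after $k$ steps is therefore at most $\kappa+\sum_j|a_j|d(t_j)=\kappa+o(1)$. □

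## 6 The diameter

**Theorem 4** *For odd $n$, the interchange graph of unlabeled regular tournaments has diameter $(\frac18+o(1))n^2$.*

**Proof.** Call an arc $i\to j$ *backward* if $i>j$. A triangle has one or two backward arcs, so each move changes their number by exactly one. The *carousel*, in which $i$ beats the next $(n-1)/2$ vertices modulo $n$, has $(n^2-1)/8$ backward arcs. By (6) with $R$ transitive, some regular tournament has at least $n^2/4-o(n^2)$ backward arcs under every labeling. This proves the lower bound.

For the upper bound take $T,T'\in\Omega$ and fix a small $\varepsilon>0$. Let $a_{ik}$ count the paths $i\to j\to k$ in $T$. Regularity gives $|a_{ik}-a_{ki}|=1$ for $i\neq k$, and $\sum a_{ik}=n(n-1)^2/4$. Define
$$p(i,j,k,l)=\frac n{\max(a_{ik},a_{ki})}$$
if $ijkl$ is a directed 4-cycle and the maximum is at least $\varepsilon n$. Otherwise put $p=0$.

Then $p\le1/\varepsilon$ and $\sum p\ge(\frac14-\varepsilon-o(1))n^4$. The quadruples having a given arc in a given one of the four positions carry total weight at most $n^2/2$. Define $p'$ in the same way for the converse of $T'$.

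For a random permutation $\pi$, let $\mathcal D$ consist of the arcs $i\to j$ of $T$ such that $\pi(j)\to\pi(i)$ in $T'$. Give each quadruple $\mathbf v$ the weight $p(\mathbf v)p'(\pi\mathbf v)$. These weights are supported on directed 4-cycles of $\mathcal D$. We have the following means:

- The size of $\mathcal D$ has mean $\frac12\binom n2$.
- The total weight has mean at least $(\frac1{16}-\varepsilon)n^4$.
- Given the images of its ends, an arc carries mean weight at most $(1+o(1))n^2$.

A transposition changes these three quantities by $O(n)$, $O(n^3)$ and $O(n)$ respectively, where in the last case it fixes the ends of the arc. By Azuma's inequality, some $\pi$ attains all these bounds simultaneously up to lower-order terms.

For this $\pi$, the digraph $\mathcal D$ has a fractional packing of directed cycles of value at least $(\frac1{16}-\varepsilon-o(1))n^2$. Nutov and Yuster [13] proved that in every $n$-vertex simple digraph, the maximum number of arc-disjoint directed cycles is within $o(n^2)$ of the fractional optimum.

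Indegrees equal outdegrees in $\mathcal D$, so a packing extends to a decomposition into directed cycles. Reverse each cycle by a fan. This turns $T$ into a copy of $T'$ in at most
$$|\mathcal D|-2\big(\tfrac1{16}-\varepsilon-o(1)\big)n^2\le\big(\tfrac18+2\varepsilon+o(1)\big)n^2$$
moves. □

## 7 Conclusion

For regular scores, we have determined the diameter and the mixing time of the unlabeled chain to first order. We have not determined the width of the cutoff window.

Our upper bounds use regularity. When the scores are unequal they reveal part of the labeling, and the appendix shows that Theorem 4 already fails for near-regular scores. It would be interesting to find the unlabeled mixing time as a function of the multiplicities of the scores.

## A Appendix: A near-regular example

We construct a score sequence, with every score within $\sqrt n$ of $(n-1)/2$, whose unlabeled interchange graph has diameter at least $n^2/4-O(n^{3/2})$.

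Let $n=2m+1$, and name the vertices $-m,\dots,m$. Give vertex $i$ the target score $m+\delta_i$, where $\delta_i$ is $i/\sqrt n$ rounded toward zero.

Suppose all scores of a tournament are within $\sqrt n$ of $m$. Every vertex $v$ has an out-neighbor that beats at most half of the out-neighborhood of $v$. So $v$ reaches at least $3n/4-O(\sqrt n)$ vertices within two steps. This set meets every in-neighborhood, so $v$ reaches every vertex within three steps.

Reversing a path from $-i$ to $i$ transfers one unit of score from $-i$ to $i$. Since $\delta_{-i}=-\delta_i$, any regular tournament can therefore be given the target scores by changing $O(n^{3/2})$ arcs. Apply this to the carousel and to its converse. The resulting tournaments $T$ and $T'$ have $n^2/8+O(n^{3/2})$ and $3n^2/8+O(n^{3/2})$ backward arcs respectively.

Moves preserve the score of each vertex. So any copy of $T'$ reachable from $T$ arises by permuting vertices of equal score. These vertices form intervals of length $O(\sqrt n)$, and such a permutation changes the number of backward arcs by $O(n^{3/2})$. Each move changes that number by one, so at least $n^2/4-O(n^{3/2})$ moves are needed.
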